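\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\test}{\mathcal D^{test}}
\newcommand{\FSR}{\mathrm{FSR}}
\newcommand{\EPI}{\mathrm{EPI}}

\title{Sharing the Burden Costs Half: The Worst-Case Price of False Selection Rate Control in Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

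\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain can hold the false selection rate (FSR) below $\alpha$ in each of several disjoint protected groups. Overlapping groups place conflicting demands on the same decisions, and we determine how many decisions must be given up to protect all of them. We construct a randomized algorithm that, given any black-box classifier and exchangeable data, controls the FSR in every group of a prescribed family at every sample size. With enough labels, each group simultaneously keeps, in expectation, nearly half of the selections of the best score threshold with error rate at most $\alpha$ chosen for that group alone. The error terms are explicit, and the result covers infinite families of finite VC dimension. The factor one half is sharp. Even when the distribution is known, the worst-case fraction of selections lost to $N$ overlapping groups is $1/2-\{1+o(1)\}/\log N$. The corresponding fraction is $1/4$ for disjoint groups, and $1$ for rules that decide each case separately. For finite families and fixed accuracy, the number of labels required is optimal in the worst case up to a logarithmic factor.
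\end{abstract}

\section{Introduction}\label{sec:intro}

Automated classifiers take part in decisions about credit, medical follow-up and pretrial release. When a wrong decision is costly, the classifier can be allowed to abstain and pass the case to a human. The remaining decisions are judged by the false selection rate (FSR), the expected proportion of errors among them. \citet{RSJT} observed that a rule with a small overall FSR can concentrate its errors on one protected group. Their fairness-adjusted selective inference (FASI) algorithm calibrates a black-box score separately in each group and bounds each group's FSR in finite samples.

That construction needs disjoint groups. A person, however, has a race, a sex, an age and an income at once, and also belongs to the population as a whole. \citet{RSJT} leave both finite-sample overall control and attributes such as age and income for future work. Overlap creates two difficulties. The first is validity: FSR control is inherited neither by unions nor by intersections of groups. The second is a conflict that no amount of data removes. A group can afford some risky cases because its safe cases offset them, but those risky cases may be all that another group contains.

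The conflict can be severe. Let $\alpha=0.1$, and suppose that the classifier errs with probability $0.11$ on ten elevenths of the population and never errs on the rest. Deciding every case gives an overall FSR of exactly $0.1$. If the large part is also a protected group, the oracle version of FASI abstains on all of it and keeps only one eleventh of the decisions. Replacing $0.11$ by a number closer to $0.1$ makes this fraction arbitrarily small.

This article shows that such a collapse can always be avoided. Draw one threshold uniformly from $(0,2\alpha)$ for the whole batch, and decide the cases whose error probability lies below it. Every subgroup then has FSR at most $\alpha$. Every subgroup also keeps, on average, at least half of what any fixed rule with error rate at most $\alpha$ would have given it. This oracle calculation is elementary. The substantive questions are whether its guarantees can be had without knowing or modelling the error probabilities, and whether the factor one half can be improved.

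We make three contributions. First, we give an algorithm that needs only exchangeable calibration data. It controls the FSR at level $\alpha$ in all groups of a prescribed family, with no minimum group size and no remainder term. It retains the factor one half for all groups at once, up to explicit terms that can be made small when the family has finite VC dimension and there are enough labels (Theorem~\ref{thm:main}). Second, we find the worst-case price of protecting $N$ groups, including its second-order term (Theorem~\ref{thm:price}). The price tends to one half already for groups defined by thresholds on two attributes. Third, we show that the label requirement for finite families is nearly optimal, and that some restriction on the family is unavoidable without a model (Theorem~\ref{thm:labels}).

Section~\ref{sec:problem} formulates the problem and treats the oracle. Section~\ref{sec:method} presents the algorithm, its guarantees, related work and the lower bounds. Section~\ref{sec:discussion} discusses limitations. The theorems are proved in the appendices.

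\section{Problem Formulation}\label{sec:problem}

We observe calibration data $(X_i,Y_i)$, $i=1,\dots,n$, and the features $X_j$ of a test batch $\test=\{n+1,\dots,n+m\}$, where $n,m\ge1$. The features take values in $\cX$ and include the protected attributes. A classifier trained on separate data, and treated as fixed, proposes a label $\hat c(x)$ with a confidence score $\hat s(x)$. Let $W_i=\II\{Y_i\ne\hat c(X_i)\}$ indicate that the proposal is wrong. The number of classes is arbitrary. Throughout, $0<\alpha\le1/2$ and logarithms are natural.

\subsection{False selection rates for overlapping groups}

A \emph{rule} chooses a set $\cS\subseteq\test$ using the calibration data, the test features and independent randomization. Cases in $\cS$ receive the proposed label, and the others receive an indecision. For a measurable set $G\subseteq\cX$, write
\[
\cS_G=\{j\in\cS:X_j\in G\},\qquad V_G=\sum_{j\in\cS_G}W_j,\qquad
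\FSR_G=\EE\left[\frac{V_G}{|\cS_G|\vee1}\right].
\]
The expectation covers the calibration data, the test data and the randomization. Given a family $\cG$ of \emph{groups}, we require
\begin{equation}\label{eq:fair}
\FSR_G\le\alpha\qquad\text{for all }G\in\cG .
\end{equation}
Taking $\cX\in\cG$ imposes overall control. Intersecting groups with the sets $\{\hat c=c\}$ imposes class-specific control, as in \citet{RSJT}.

\subsection{Benchmarks and indecisions}

A \emph{benchmark} is a measurable set $H\subseteq\cX$, viewed as the rule that selects every case in $H$. Its selection rate and error rate are
\[
p(H)=\PP(X\in H),\qquad q(H)=\PP(W=1\mid X\in H),
\]
with $q(H)=0$ if $p(H)=0$. We measure what a rule gives up relative to $H$ by the expected proportion of the batch that lies in $H$ and is left undecided:
\[
\EPI_H=\frac1m\,\EE\sum_{j\in\test}\II(X_j\in H,\ j\notin\cS).
\]
We want this to be small for every $H$ in a family $\cH$. The leading example is
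\begin{equation}\label{eq:thresholds}
\cH=\big\{G\cap\{\hat s>t\}:\ G\in\cG,\ t\in\mathbb R\big\}.
\end{equation}
For each $G$, this family contains the score threshold that an oracle would use if $G$ were the only group to be protected. These thresholds need not be compatible with one another. Different groups may also use different scores.

\subsection{An oracle rule and the roadmap}

Let $\eta(x)=\PP(W=1\mid X=x)$. When the data are i.i.d., conditioning on everything that a rule sees gives
\begin{equation}\label{eq:eta}
\FSR_G=\EE\left[\frac{\sum_{j\in\cS_G}\eta(X_j)}{|\cS_G|\vee1}\right].
\end{equation}

\begin{proposition}\label{prop:oracle}
Suppose the data are i.i.d. Draw $T$ uniformly from $(0,2\alpha)$ and let $\cS=\{j\in\test:\eta(X_j)<T\}$. Then, for all measurable $G$ and $H$,
\[
\FSR_G\le\alpha,\qquad \EPI_H\le\frac{p(H)q(H)}{2\alpha},\qquad \EE V_G\le2\alpha\,\EE|\cS_G| .
\]
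\end{proposition}

\begin{proof}
The ratio in \eqref{eq:eta} is at most $T$, and $\EE T=\alpha$. A case with features $x$ is undecided with probability at most $\eta(x)/(2\alpha)$. Every selected case has $\eta<2\alpha$.
\end{proof}

In particular, this rule keeps at least half of every benchmark with $q(H)\le\alpha$. Substituting a black-box estimate for $\eta$ would lose all three guarantees. Moreover, $\FSR_G$ divides by the number of selections in $G$, so an estimate that is accurate on average over $G$ does not suffice. We will instead construct forecasts that behave like $\eta$ in exactly the sums that the proof above uses.

\section{Methodology}\label{sec:method}

\subsection{R-values and the sharing algorithm}\label{sec:alg}

The \emph{trace} of a set $G$ is $\{i\le n+m:X_i\in G\}$. Within $\cG$, and within $\cH$, we identify sets that have the same trace, and we write $i\in G$ for $X_i\in G$. For infinite families we assume that the collection of traces is a measurable function of the features. Let $M\ge2$ be a nonrandom number such that, always,
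\[
2\,\#\{\text{traces of }\cG\}+\#\{\text{traces of }\cH\}\le M .
\]
For $N$ groups and the benchmarks \eqref{eq:thresholds}, we may take $M=N(n+m+3)$. If both families have VC dimension at most $d\ge1$, Sauer's lemma gives $\log M=O\{d\log(n+m)\}$.

Fix $0<\varepsilon\le1/10$ and set
\begin{equation}\label{eq:params}
\gamma=\frac{\log M}{\varepsilon^2\alpha n},\qquad \tau=2\alpha\,\frac{1-2\varepsilon}{1+\varepsilon}.
\end{equation}
The algorithm maintains two positive weights $\lambda_{G,1},\lambda_{G,2}$ for each group and one positive weight $\mu_H$ for each benchmark.

\paragraph{The sharing step.}
Let $U$ be a pool of $u$ cases. Case $j\in U$ has the budget $B_j=\sum_{H\ni j}\mu_H$. For $a\ge1$, put
\[
\omega_1(a)=\min(1,\gamma u/a),\qquad \omega_2(a)=1 .
\]
All cases start as active, and a clock runs down from $\tau$ to $0$. While the active set is $\cA$, each $j\in\cA$ pays at the rate
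\[
\frac1\tau\sum_{G\ni j}\ \sum_{k=1}^2\lambda_{G,k}\,\omega_k(|\cA\cap G|).
\]
A case can leave the active set in two ways.
\begin{itemize}
\item \emph{Exhaustion.} It leaves when its total payment reaches $B_j$, at once if $B_j=0$.
\item \emph{Pruning}, used only if $\gamma m>1$. At time $\tau$ and after each exhaustion, we remove the active members of all groups with $0<|\cA\cap G|<\gamma u$. We repeat this until there is no such group.
\end{itemize}
The \emph{R-value} $R_j$ is the time at which $j$ leaves, with $R_j=0$ if it never leaves. The \emph{forecast} $e_j$ equals $R_j$ if $j$ leaves by exhaustion, and equals $0$ otherwise. For $0<t\le\tau$, let $\cA_t=\{j\in U:R_j<t\}$ be the set that is active after the departures at time $t$. Define the \emph{shares}
\begin{equation}\label{eq:shares}
s_{G,k,j}=\frac1\tau\int_0^\tau\II(j\in\cA_t\cap G)\,\omega_k(|\cA_t\cap G|)\,dt\ \in[0,1],
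\end{equation}
where the integrand is zero if $j\notin\cA_t\cap G$. The total payment of $j$ is $\sum_{G,k}\lambda_{G,k}s_{G,k,j}$.

The sharing step uses no labels from the pool and does not distinguish calibration cases from test cases. Algorithm~\ref{alg} repeats it while revealing one label at a time.

\begin{algorithm}[ht]
\caption{The sharing algorithm}\label{alg}
\begin{algorithmic}[1]
\State Set all weights to $1$. Independently draw $I$ uniformly from $\{1,\dots,n\}$ and $T$ uniformly from $(0,\tau)$.
\For{$i=1,\dots,I-1$}
\State Run the sharing step on the pool $\{i,\dots,n+m\}$.
\State For all $G,k$, multiply $\lambda_{G,k}$ by $1+\varepsilon\,s_{G,k,i}\,(W_i-e_i)$.
\State For all $H$, multiply $\mu_H$ by $1-\varepsilon\,\II(i\in H)\,(W_i-e_i)$.
\EndFor
\State Run the sharing step on the pool $\{I,\dots,n+m\}$.
\State Return $\cS=\{j\in\test:R_j<T\}$.
\end{algorithmic}
\end{algorithm}

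As in FASI, all individuals are compared with one threshold on the R-value scale. Payment rates are constant between departures, so the algorithm takes $O\{n(n+m)^2M\}$ arithmetic operations once the traces have been listed.

\subsection{Why sharing works}

Proposition~\ref{prop:oracle} needs two things from a substitute for $\eta$. It must not understate the errors of a group's selected cases, and it must not overstate the errors in a benchmark. The weight $\lambda_{G,k}$ grows when the first failure occurs, and $\mu_H$ grows when the second occurs.

The difficulty is circular. The contribution of a case to $\FSR_G$ depends on how many other members of $G$ are selected, and hence on all their forecasts. Running the clock downwards resolves this dependence in one pass. A case with a positive forecast has paid exactly its budget, so its label only moves weight between groups and benchmarks. A case with a zero forecast has paid at most its budget, so its label cannot add weight. The total weight therefore never exceeds $M$, and neither failure can accumulate.

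\subsection{Theory on FSR control and power}

\begin{assumption}\label{as:exch}
The pairs $(X_i,Y_i)$, $i=1,\dots,n+m$, are exchangeable. The classifier and the families $\cG$ and $\cH$ are fixed.
\end{assumption}

Let $D$ be the dimension of the linear span of the indicator functions of the groups. Thus $D\le N$ for $N$ groups, and $D$ may be infinite in general.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:exch}, for all $n,m\ge1$ and $0<\varepsilon\le1/10$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] $\FSR_G\le\alpha$ for every $G\in\cG$.
\item[(b)] For every $H\in\cH$,
\[
\EPI_H\le(1+7\varepsilon)\,\frac{p(H)q(H)}{2\alpha}+\Delta,\qquad
\Delta=\begin{cases}\varepsilon\gamma&\text{if }\gamma m\le1,\\ (\varepsilon+D)\gamma&\text{if }\gamma m>1.\end{cases}
\]
\item[(c)] $\EE V_G\le2\alpha\,(\EE|\cS_G|+\varepsilon\gamma m)$ for every $G\in\cG$.
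\end{itemize}
\end{theorem}

A benchmark makes $mp(H)$ selections on average. By part (b), every benchmark with $q(H)\le\alpha$ satisfies
\[
\EE|\cS_H|\ \ge\ \Big(\frac12-\frac{7\varepsilon}2\Big)\,m\,p(H)-m\Delta .
\]
More accurate benchmarks lose proportionally less. The remainder is small in two regimes.
\begin{itemize}
\item If $n\ge m\log M/(\varepsilon^2\alpha)$, then $m\Delta\le\varepsilon$, which is less than one case. This regime allows very many groups, for example all rectangles in age and income.
\item For $N$ groups and any batch size, $\Delta\le(N+1)\log M/(\varepsilon^2\alpha n)$. No labels are needed in each of the $2^N$ possible intersections.
\end{itemize}

Part (c) limits the effect of the convention that an empty selection has no errors. Up to the remainder, a selected member of any group is misclassified with probability at most $2\alpha$.

\begin{remark}\label{rem:floor}
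If $D$ is large and $\gamma m>1$, pruning can be switched off. Parts (b) and (c) then hold with $\Delta=\varepsilon\gamma$. Part (a) holds in the weaker form $\EE[V_G/(|\cS_G|\vee\gamma m)]\le\alpha$. This variant is proved together with the theorem.
\end{remark}

\subsection{Connections to existing work}

The FSR is the false discovery rate of \citet{BH} applied to classification. FASI is closely related to conformal selection \citep{Bates,JC}. \citet{LZ} control group-wise and overall false discovery rates for disjoint groups by assembling e-values. \citet{BR} and \citet{GHZ} control several selective risks through fixed-point iterations. For overlapping groups, \citet{GCC}, \citet{AG} and \citet{Ang} give guarantees for coverage or for other averages of individual losses. We know of no earlier bound on the selections that must be lost under overlapping FSR constraints. The price of fairness has been studied for other criteria in resource allocation \citep{BFT,BLN}. Comparing one rule with each group's own optimum follows multi-group learning \citep{BL,RY}.

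Several ingredients are borrowed. The uniform law on $(0,2\alpha)$ and its factor one half are the equilibrium of the game in \citet{BC}, also known as General Lotto \citep{Hart}. The oracle rule bounds the expected largest local error rate among the selections, a criterion due to \citet{SXF}. \citet{NW} showed that randomizing over a whole batch can increase power under a false discovery rate constraint.

Our forecasts use defensive forecasting \citep{VTS}, in the manner of multicalibration and its online versions \citep{HKRR,GJNPR,NRRX}. The weight update is that of \citet{CMS}, and stopping at a random round is a standard online-to-batch device \citep{HW}. Dividing a charge equally among the remaining members recalls the mechanisms of \citet{MS}. What we add is the sharing step, which makes these tools apply to a ratio over the whole batch, the resulting exact guarantee, and the optimality theory below.

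\subsection{Optimality theory}\label{sec:opt}

To isolate the cost of the constraints, let the data be i.i.d.\ from a known distribution $P$. Fix $0<\theta\le1$. An \emph{instance} consists of $P$, a family $\cG$, a batch size $m$, and a benchmark $H$ with $p(H)>0$ and $q(H)\le\theta\alpha$. Its \emph{price} is
\[
1-\sup\frac{\EE|\cS|}{m\,p(H)},
\]
where the supremum is over all rules that satisfy \eqref{eq:fair} under $P$. The rule may be tailored to the instance, and its selections outside $H$ count in its favor. Call a rule \emph{separable} if it selects the test cases independently, each with a probability that is a fixed function of its own features.

\begin{theorem}\label{thm:price}
The supremum of the price takes the following values.
\begin{itemize}
\item[(a)] Over instances with at most $N$ groups, it is
\[
\theta\Big(\frac12-\frac1{\log N}\Big)+O\Big(\frac{\log\log N}{\log^2N}\Big)\qquad\text{as }N\to\infty,
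\]
with an absolute implied constant. The lower bound uses only groups of the form $\{A_1\le g<A_2\}$, for two numerical attributes $A_1,A_2$. Over all instances, the supremum is $\theta/2$.
\item[(b)] Over instances with finitely many disjoint groups, it is $\theta/4$.
\item[(c)] If only separable rules are allowed, or if \eqref{eq:fair} is replaced by $\EE V_G\le\alpha\EE|\cS_G|$, it is $\theta$. A single group suffices for the lower bound.
\end{itemize}
\end{theorem}

By part (a), the coefficient $1/(2\alpha)$ in Theorem~\ref{thm:main}(b) cannot be lowered for general families, even with unlimited data and a single benchmark. Part (c) shows that the dependence between decisions created by the common threshold is essential. The oracle version of FASI is separable, which explains the example in Section~\ref{sec:intro}.

The factor $2\alpha$ in Theorem~\ref{thm:main}(c) is also forced. Let a group have constant error probability $\eta_0\in(\alpha,2\alpha)$ and mass $\alpha/\eta_0>1/2$, with no errors elsewhere, so that $q(\cX)=\alpha$. A rule that decides half of all cases must select from this group, and those selections are wrong with probability $\eta_0$.

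The last theorem concerns rules that do not know the distribution.

\begin{theorem}\label{thm:labels}
Consider a rule that satisfies \eqref{eq:fair} for every i.i.d.\ distribution.
\begin{itemize}
\item[(a)] Let $\alpha\le1/16$, let $\cX=\{1,\dots,K\}$ with $K\le m$, and let the groups be the singletons. If $\EE|\cS|\ge m/2$ when $X$ is uniform and the classifier never errs, then $n\ge K/(256\alpha)$.
\item[(b)] Let $\cX=[0,1]$, and let $\cG$ contain all finite unions of intervals. If $X$ is uniform and $\eta\equiv\eta_0\in(0,1)$, then $\EE|\cS|\le\alpha m/\{1-(1-\eta_0)^m\}$ for every $n$.
\end{itemize}
\end{theorem}

Part (a) shows that $N$ groups can require $\min(m,N)/(256\alpha)$ labels. Conversely, take $\varepsilon=1/10$ and $\cH=\{\cX\}$ in Theorem~\ref{thm:main}. Then $300\min(m,N)\log(2N+1)/\alpha$ labels suffice for the same task, for any $N$ groups. Part (b) shows that protecting every measurable subgroup without a model leaves only about an $\alpha$ fraction of a large batch, even for a very accurate classifier.

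\section{Discussion}\label{sec:discussion}

For a benchmark with error rate $\alpha$, the worst-case price of FSR control is one quarter for disjoint groups and one half for overlapping groups. One rule holds the loss to one half for all groups together. For families of finite VC dimension, this guarantee can be approached from exchangeable data while FSR control remains exact.

The results have several limits. We impose a common upper bound on the group-wise FSRs and do not make them equal. Assumption~\ref{as:exch} concerns the pooled sample, so it is stronger than the within-group exchangeability used by FASI. Group membership must be observed in the test batch. The guarantees average over a lottery that affects the whole batch, which some applications will not accept. Theorem~\ref{thm:price}(c) gives the cost of deciding cases separately instead.

The factor one half is a worst-case statement. If the groups do not conflict, separate calibration can make more decisions than Algorithm~\ref{alg}. We have not optimized the constants in \eqref{eq:params} or studied the algorithm numerically. It would be useful to have a method with a similar label requirement that adapts to the amount of conflict in a given instance.

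\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}

We first prove two deterministic lemmas and then use exchangeability.

\subsection{Properties of the sharing step}

\begin{lemma}\label{lem:step}
For any pool $U$ of size $u$ and any positive weights, the following hold.
\begin{itemize}
\item[(i)] For every $j\in U$ and $w\in[0,1]$, $\ (w-e_j)\big(\sum_{G,k}\lambda_{G,k}s_{G,k,j}-B_j\big)\le0$.
\item[(ii)] For every $G\in\cG$, $\ u^{-1}\sum_{j\in U}s_{G,1,j}\,e_j\le\gamma\tau/2$.
\item[(iii)] If pruning is used, then $|\cA_t\cap G|$ is either $0$ or at least $\gamma u$, for all $G\in\cG$ and $0<t\le\tau$. At most $D\gamma u$ cases are pruned.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The second factor is the payment minus the budget, so it is nonpositive. If $e_j>0$, the budget was exhausted and this factor is zero. If $e_j=0$, the first factor is nonnegative.

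(ii) For $j\in\cA_t$ we have $e_j\le R_j<t$. Also $a\,\omega_1(a)\le\gamma u$. Summing \eqref{eq:shares} against $e_j$ therefore gives at most $\tau^{-1}\int_0^\tau t\,\gamma u\,dt=\gamma u\tau/2$.

(iii) The first claim is the stopping condition for pruning. For the second, list the pruned groups in order of removal, ordering simultaneous removals arbitrarily. Assign each pruned case to the first listed group that contains it. A pruned group has no active members afterwards, so each case is assigned to a group pruned at the step in which that case left. Hence each group is assigned fewer than $\gamma u$ cases. A group that is assigned any case contains a point lying in no earlier listed group. The indicators of these groups are thus linearly independent, and there are at most $D$ of them.
\end{proof}

\subsection{The weights}

For the analysis, run the loop of Algorithm~\ref{alg} for all rounds $i=1,\dots,n$. The output uses the R-values of round $I$. A superscript $(i)$ marks quantities computed in round $i$. For the case whose label is revealed in round $i$, write
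\[
\bar e_i=e_i^{(i)},\qquad \bar s_{G,k,i}=s^{(i)}_{G,k,i},\qquad h_i=\II(X_i\in H).
\]

\begin{lemma}\label{lem:weights}
For every data set, every $G\in\cG$, $k\in\{1,2\}$ and $H\in\cH$,
\begin{align}
\frac{1-\varepsilon}n\sum_{i=1}^n\bar s_{G,k,i}W_i&\le\frac{1+\varepsilon}n\sum_{i=1}^n\bar s_{G,k,i}\bar e_i+\varepsilon\alpha\gamma,\label{eq:up}\\
\frac{1-\varepsilon}n\sum_{i=1}^nh_i\bar e_i&\le\frac{1+\varepsilon}n\sum_{i=1}^nh_iW_i+\varepsilon\alpha\gamma.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Since $0\le\bar e_i\le\tau\le1$, every multiplier is at least $1-\varepsilon$, so the weights stay positive. In round $i$ their sum changes by
\[
\varepsilon(W_i-\bar e_i)\Big(\sum_{G,k}\lambda_{G,k}\bar s_{G,k,i}-B_i\Big),
\]
which is nonpositive by Lemma~\ref{lem:step}(i). Every final weight is therefore at most $M$.

Put $x_i=\bar s_{G,k,i}(W_i-\bar e_i)$, and note that $x_i^2\le|x_i|\le\bar s_{G,k,i}(W_i+\bar e_i)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
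\[
\log M\ge\sum_i\log(1+\varepsilon x_i)\ge\varepsilon\sum_i\bar s_{G,k,i}\big\{(1-\varepsilon)W_i-(1+\varepsilon)\bar e_i\big\}.
\]
Divide by $\varepsilon n$ and use $\log M/(\varepsilon n)=\varepsilon\alpha\gamma$ to obtain \eqref{eq:up}. The same argument with $x_i=h_i(\bar e_i-W_i)$ gives \eqref{eq:down}.
\end{proof}

\subsection{Exchangeability}

All the claimed inequalities are linear in the law of the data, because $p(H)q(H)=\EE[h_1W_1]$. An independent uniform permutation does not change that law. We may therefore fix a population of $n+m$ cases with errors $w_j$, and assume that they arrive in uniformly random order.

Let $\cF_{i-1}$ record the first $i-1$ arrivals. Let $U_i$ be the set of remaining cases and $u=n+m-i+1$ its size. The traces are fixed subsets of the population, and the sharing step ignores the order within the pool. Hence the round-$i$ R-values, forecasts and shares, viewed as functions on $U_i$, are $\cF_{i-1}$-measurable.

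Given $\cF_{i-1}$, the $i$th arrival is uniform on $U_i$, and the test batch is a uniform $m$-subset of $U_i$. Thus, for any $\cF_{i-1}$-measurable function $f$ on $U_i$,
\begin{equation}\label{eq:transfer}
\EE\Big[\frac1m\sum_{j\in\test}f(j)\,\Big|\,\cF_{i-1}\Big]=\frac1u\sum_{j\in U_i}f(j)=\EE\big[f(i\text{th arrival})\mid\cF_{i-1}\big].
\end{equation}

\subsection{FSR control}

Condition on $I=i$, $T=t$ and $\cF_{i-1}$. Let $C=\cA^{(i)}_t\cap G$ and $a=|C|$. If $a=0$, then $V_G=0$. Otherwise, $\cS_G$ is a uniform subset of $C$ given its size, and its expected size is $am/u$. For any $\kappa>0$, the conditional expectation of $V_G/(|\cS_G|\vee\kappa)$ is therefore
\begin{equation}\label{eq:subset}
\Big(\frac1a\sum_{j\in C}w_j\Big)\,\EE\min\Big(1,\frac{|\cS_G|}\kappa\Big)\le\min\Big(\frac1a,\frac m{\kappa u}\Big)\sum_{j\in C}w_j .
\end{equation}
For $\kappa=1$ we claim that
\begin{equation}\label{eq:omega}
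\min\Big(\frac1a,\frac m{\kappa u}\Big)\le\min\Big(\frac1a,\frac1{\gamma u}\Big)=\frac{\omega_1(a)}{\gamma u}.
\end{equation}
If $\gamma m\le1$, this is immediate. If $\gamma m>1$, Lemma~\ref{lem:step}(iii) gives $a\ge\gamma u$, so the right side equals $1/a$. For $\kappa=\gamma m$, inequality \eqref{eq:omega} holds without pruning, which is the case needed for Remark~\ref{rem:floor}.

Combine \eqref{eq:subset} and \eqref{eq:omega} and average over $t$. By \eqref{eq:shares}, the result is at most $(\gamma u)^{-1}\sum_{j\in U_i}s^{(i)}_{G,1,j}w_j$. Applying \eqref{eq:transfer} and averaging over $i$ gives
\[
\FSR_G\le\frac1{\gamma n}\sum_{i=1}^n\EE[\bar s_{G,1,i}W_i].
\]
By \eqref{eq:transfer} and Lemma~\ref{lem:step}(ii), $\EE[\bar s_{G,1,i}\bar e_i]\le\gamma\tau/2$. Now \eqref{eq:up} yields
\[
\FSR_G\le\frac{(1+\varepsilon)\tau/2+\varepsilon\alpha}{1-\varepsilon}=\frac{(1-2\varepsilon)\alpha+\varepsilon\alpha}{1-\varepsilon}=\alpha .
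\]
This proves (a).

\subsection{Indecisions and marginal errors}

Given the R-values, case $j$ is undecided with probability $R_j/\tau$. This is at most $e_j/\tau+\II(j\text{ is pruned})$. Let $\pi=D\gamma$ if pruning is used and $\pi=0$ otherwise. By \eqref{eq:transfer}, Lemma~\ref{lem:step}(iii) and \eqref{eq:down},
\begin{align*}
\EPI_H&\le\frac1{n\tau}\sum_{i=1}^n\EE[h_i\bar e_i]+\pi
\le\frac{(1+\varepsilon)p(H)q(H)+\varepsilon\alpha\gamma}{(1-\varepsilon)\tau}+\pi\\
&=\frac{(1+\varepsilon)^2}{(1-\varepsilon)(1-2\varepsilon)}\cdot\frac{p(H)q(H)}{2\alpha}+\frac{1+\varepsilon}{2(1-\varepsilon)(1-2\varepsilon)}\,\varepsilon\gamma+\pi .
\end{align*}
For $\varepsilon\le1/10$, the coefficient of $\varepsilon\gamma$ is less than $1$, and
\[
(1+7\varepsilon)(1-\varepsilon)(1-2\varepsilon)-(1+\varepsilon)^2=2\varepsilon-20\varepsilon^2+14\varepsilon^3\ge0 .
\]
This proves (b).

Finally, $s_{G,2,j}$ is the probability over $T$ that $j\in\cA_T\cap G$. By \eqref{eq:transfer},
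\[
\frac{\EE V_G}m=\frac1n\sum_{i=1}^n\EE[\bar s_{G,2,i}W_i],\qquad \frac{\EE|\cS_G|}m=\frac1n\sum_{i=1}^n\EE[\bar s_{G,2,i}].
\]
Using \eqref{eq:up} and $\bar e_i\le\tau$, we obtain
\[
\EE V_G\le\frac{(1+\varepsilon)\tau\,\EE|\cS_G|+\varepsilon\alpha\gamma m}{1-\varepsilon}\le2\alpha(\EE|\cS_G|+\varepsilon\gamma m),
\]
which is (c). \qed

\section{Proof of Theorem~\ref{thm:price}}

We use the following standard fact \citep{Storey}. For i.i.d.\ data, the rule that selects all cases in a fixed set $C$ has
\begin{equation}\label{eq:fixed}
\FSR_G=q(C\cap G)\,\PP(\cS_G\ne\emptyset)\le q(C\cap G).
\end{equation}
It follows by conditioning on which test cases lie in $C\cap G$.

\subsection{Part (a): upper bound on the price}

We improve the oracle rule by discarding groups once their selected mass is very small. In every remaining group, the average error then lies below the threshold by a definite margin, on average over the threshold.

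Let $N$ be large, let $Q=P(\,\cdot\mid X\in H)$, and set
\[
\delta=\frac1{\log N},\quad \rho=\frac{\delta^2}N,\quad \Lambda=\frac{\log\{1/(\rho\delta)\}}{(1-\delta)^2},\quad b=\alpha\Big(\frac12-\frac1{\Lambda+2}\Big)^{-1}.
\]
For each $t\ge0$, build a subfamily $\cK_t\subseteq\cG$ as follows. Start from $\cK=\emptyset$, and repeatedly add any group $G\notin\cK$ for which
\[
Q\Big(\big(G\cap\{\eta\le t\}\big)\setminus\bigcup_{G'\in\cK}G'\Big)<\rho .
\]
A group that qualifies still qualifies after others are added, so the final family does not depend on the order. It also still qualifies if $t$ is lowered, so $\cK_t\subseteq\cK_s$ for $s<t$. Hence the sets
\[
C_t=\big(H\cap\{\eta\le t\}\big)\setminus\bigcup_{G\in\cK_t}G
\]
increase with $t$. Each added group removes mass less than $\rho$, so $Q(C_t)\ge Q(\eta\le t)-N\rho$.

Our rule draws $T$ uniformly from $(0,b)$ and selects the cases in $C_T$. The expected fraction of $H$ that it loses is at most
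\begin{equation}\label{eq:loss}
\frac{q(H)}b+N\rho\le\theta\Big(\frac12-\frac1{\Lambda+2}\Big)+\frac1{\log^2N}.
\end{equation}
Since $\Lambda=\log N+O(\log\log N)$, this is the required bound. It remains to check \eqref{eq:fair}.

Fix $G\in\cG$. Put $a(t)=Q(G\cap C_t)$ and $J(t)=\int_0^ta(s)\,ds$. The function $a$ is nondecreasing, with values in $\{0\}\cup[\rho,1]$. If it vanishes on $(0,b)$, then $\FSR_G=0$. Otherwise let $t_0=\inf\{t\ge0:a(t)>0\}<b$.

For $s\le t$, a point $x$ can lie in $C_s$ only if $x\in C_t$ and $s\ge\eta(x)$. Thus $J(t)\le\int_{G\cap C_t}(t-\eta)\,dQ$, which gives $q(G\cap C_t)\le t-J(t)/a(t)$ for $t>t_0$. By \eqref{eq:fixed},
\begin{equation}\label{eq:lag}
b\,\FSR_G\le\frac{b^2}2-\frac{t_0^2}2-\int_{t_0}^b\frac{J(t)}{a(t)}\,dt .
\end{equation}
Let $t_1=t_0+\delta(b-t_0)$. Then $J(t_1)\ge\rho\delta(b-t_0)$ and $J(b)\le b-t_0$, so
\[
\int_{t_1}^b\frac{a(t)}{J(t)}\,dt=\log\frac{J(b)}{J(t_1)}\le\log\frac1{\rho\delta}.
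\]
The Cauchy--Schwarz inequality now gives
\[
\int_{t_1}^b\frac{J(t)}{a(t)}\,dt\ge\frac{(b-t_1)^2}{\log\{1/(\rho\delta)\}}=\frac{(b-t_0)^2}\Lambda .
\]
A second application gives $t_0^2/2+(b-t_0)^2/\Lambda\ge b^2/(\Lambda+2)$. Substituting in \eqref{eq:lag}, we find $\FSR_G\le b\{1/2-1/(\Lambda+2)\}=\alpha$.

\subsection{Part (a): lower bound on the price}

We construct a population in which risk is spread uniformly, while within each group the density of risk grows exponentially. The FSR of a group is then governed by the riskiest cases selected from it.

For large $N$, put
\[
k_0=\log N,\qquad \ell=\log N-3\log\log N>0,\qquad k(z)=\lceil k_0e^{\ell z}\rceil\quad(0\le z\le1).
\]
Note that $k_0e^\ell=N/\log^2N$. With probability $1-\theta$, a case is \emph{safe}: it has $A_1=A_2=0$ and $\eta=0$. Otherwise, draw $Z$ uniformly from $[0,1]$ and, independently, $A_1$ uniformly from $\{1,\dots,N\}$. Set $A_2=A_1+k(Z)$ and $\eta=2\alpha Z$, and include $Z$ among the features. Take
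\[
H=\cX,\qquad G_g=\{A_1\le g<A_2\},\quad g=1,\dots,N .
\]
Then $q(H)=\theta\alpha$, and safe cases belong to no group.

A case that is not safe belongs to exactly $k(Z)$ groups, unless $A_1>N-k(Z)+1$. This exception has probability at most $\{k(1)-1\}/N\le\log^{-2}N$. For any rule, counting each selected case through its groups therefore gives
\begin{equation}\label{eq:count}
\frac{\EE|\cS|}m\le1-\theta+\frac1{\log^2N}+\frac1N\sum_{g=1}^N\EE\bigg[\frac1m\sum_{j\in\cS_{G_g}}\frac N{k(Z_j)}\bigg].
\end{equation}

Suppose the rule satisfies \eqref{eq:fair}. Let $F_g$ be the average of $Z_j$ over $\cS_{G_g}$, with $F_g=0$ if this set is empty. By \eqref{eq:eta}, $\EE F_g\le1/2$. For $F\in[0,1]$, define
\[
\beta_F=\frac{\ell\,e^{-\ell F-1}}{k_0},\qquad
\phi_{g,F}(X)=N\,\II(X\in G_g)\Big\{\frac1{k(Z)}-\beta_F(Z-F)\Big\}_+ .
\]
Since $\sum_{j\in\cS_{G_g}}(Z_j-F_g)=0$, we have
\begin{equation}\label{eq:dual}
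\frac1m\sum_{j\in\cS_{G_g}}\frac N{k(Z_j)}\le\frac1m\sum_{j\in\test}\phi_{g,F_g}(X_j).
\end{equation}

We next bound the mean of $\phi_{g,F}$ for fixed $F$. A case that is not safe and has $Z=z$ lies in $G_g$ with probability at most $k(z)/N$. With $y=\ell(z-F)$,
\[
\beta_F\,k(z)\,(z-F)=\frac{k(z)}{k_0e^{\ell z}}\;y\,e^{y-1},\qquad 1\le\frac{k(z)}{k_0e^{\ell z}}\le1+\frac1{k_0}.
\]
Splitting the integral at $z=F$ gives
\begin{align*}
\EE\phi_{g,F}(X)&\le\theta\int_0^1\{1-\beta_Fk(z)(z-F)\}_+\,dz\\
&\le\theta\bigg[F+\frac{1+1/k_0}\ell\int_{-\infty}^0|y|e^{y-1}\,dy+\frac1\ell\int_0^1(1-ye^{y-1})\,dy\bigg]\\
&\le\theta\Big(F+\frac{1+1/k_0}\ell\Big),
\end{align*}
because the two integrals equal $1/e$ and $1-1/e$.

For fixed $N$, the functions $\phi_{g,F}(x)$ are bounded and Lipschitz in $F$, uniformly in $x$. The law of large numbers on a finite grid of values of $F$ therefore shows that
\[
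\zeta_m=\max_g\ \EE\sup_{F\in[0,1]}\Big|\frac1m\sum_{j\in\test}\phi_{g,F}(X_j)-\EE\phi_{g,F}(X)\Big|\longrightarrow0\qquad(m\to\infty).
\]
The number $\zeta_m$ does not depend on the rule. Combining \eqref{eq:count}, \eqref{eq:dual} and $\EE F_g\le1/2$, we see that the price is at least
\[
\theta\Big(\frac12-\frac{1+1/k_0}\ell\Big)-\frac1{\log^2N}-\zeta_m .
\]
Letting $m\to\infty$ gives the lower bound for $N$ groups. Letting $N\to\infty$ and using Proposition~\ref{prop:oracle} shows that the supremum over all instances is $\theta/2$.

\subsection{Part (b)}

Select all cases of $H$ that lie in no group. For each group $G$, select all cases of $G\cap H$ with probability $\min\{1,\alpha/q(G\cap H)\}$, and otherwise select none of them. This rule satisfies \eqref{eq:fair} by \eqref{eq:fixed}. Since $\min(1,1/x)\ge1-x/4$ for $x\ge0$, it has
\[
\EPI_H\le\sum_{G\in\cG}\frac{p(G\cap H)\,q(G\cap H)}{4\alpha}\le\frac\theta4\,p(H).
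\]

Conversely, take $H=\cX$ and one group $G$ of mass $\theta/2$, with $\eta=2\alpha$ on $G$ and $\eta=0$ elsewhere. By \eqref{eq:eta}, a rule satisfying \eqref{eq:fair} has $\PP(\cS_G\ne\emptyset)\le1/2$. The number of test cases in $G$ has mean $m\theta/2$ and standard deviation at most $\sqrt m$. Hence $\EE|\cS_G|\le m\theta/4+\sqrt m$, and the price is at least $\theta/4-m^{-1/2}$.

\subsection{Part (c)}

The rule that selects $\{\eta\le\alpha\}$ is separable and satisfies both constraints for every group. By Markov's inequality, it loses at most a fraction $\theta$ of $H$.

Conversely, fix a small $\delta>0$. Take $H=\cX$ and one group $G$ of mass $\theta\alpha/(\alpha+\delta)$, with $\eta=\alpha+\delta$ on $G$ and $\eta=0$ elsewhere. The constraint $\EE V_G\le\alpha\EE|\cS_G|$ forces $\EE|\cS_G|=0$. For a separable rule, let $\pi$ be the probability that a given test case lies in $G$ and is selected. Then \eqref{eq:fair} reads
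\[
(\alpha+\delta)\{1-(1-\pi)^m\}\le\alpha,
\]
so $\pi\le m^{-1}\log(1+\alpha/\delta)$. In both cases, let $m\to\infty$ and then $\delta\to0$. \qed

\section{Proof of Theorem~\ref{thm:labels}}

\paragraph{Part (a).}
Let $P_0$ be the distribution with uniform features and no errors. Some singleton $G$ has $\EE_0|\cS_G|\ge m/(2K)$. Because $K\le m$, the number of test cases in $G$ has second moment at most $2(m/K)^2$. The Cauchy--Schwarz inequality then gives $\PP_0(\cS_G\ne\emptyset)\ge1/8$.

Let $P_1$ differ from $P_0$ only in having error probability $16\alpha$ on $G$. The data seen by the rule under the two distributions can be coupled to agree unless a calibration error occurs. That event has probability at most $16\alpha n/K$. Applying \eqref{eq:eta} under $P_1$ gives
\[
\alpha\ge16\alpha\,\PP_1(\cS_G\ne\emptyset)\ge16\alpha\Big(\frac18-\frac{16\alpha n}K\Big),
\]
and hence $n\ge K/(256\alpha)$.

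\paragraph{Part (b).}
The argument is of the type used for conditional coverage by \citet{BCRT}. Divide $[0,1]$ into $L$ equal intervals, and mark each independently with probability $\eta_0$. Given the marks, let $G$ be the union of the marked intervals, let $X$ be uniform, and let $W=\II(X\in G)$. Then $\FSR_G$ is the probability of at least one false selection, so this probability is at most $\alpha$.

Now average over the marks. The $n+m$ features lie in distinct intervals except with probability at most $(n+m)^2/L$. When they do, the errors are independent Bernoulli($\eta_0$) variables given the features. Letting $L\to\infty$, we conclude that under $\eta\equiv\eta_0$,
\[
\alpha\ge\PP(V_{\cX}\ge1)=\EE\big[1-(1-\eta_0)^{|\cS|}\big]\ge\frac{\EE|\cS|}m\,\{1-(1-\eta_0)^m\}.
\]
The last step uses the concavity of $r\mapsto1-(1-\eta_0)^r$ on $[0,m]$. \qed

\end{document}
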